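# Szegő Meets Impedance Tomography: Eigencurrents Alone Determine the Inclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse problem whose only data are eigenfunctions is studied for planar electrical impedance tomography. The Transformer of Guo, Cao and Chen is motivated by a reconstruction formula built from the eigenpairs of a difference of Neumann-to-Dirichlet maps. When its harmonic-extension features are normalized, as direct sampling prescribes, the eigenvalues cancel and only the eigencurrents remain. Is the inclusion still determined? We prove that in a convex polygon *any infinite family of linearly independent eigencurrents* determines the inclusion. No eigenvalues, indices or conductivity contrast are needed, and the inclusion may have corners and several components. In a disc the same holds, with concentric discs as the only exception. There a complete eigenbasis also determines the contrast, and hence the eigenvalues. The proof rests on strong asymptotics of Szegő–Widom type for the eigencurrents at finite contrast. For a connected inclusion these are explicit: the amplitude of a high eigencurrent gives a family of candidate boundaries, and its phase selects the true one.

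## 1 Introduction

Electrical impedance tomography (EIT) seeks an inclusion $D$ inside a body $\Omega\subset\mathbb R^2=\mathbb C$ from currents and voltages on $\partial\Omega$. With the background conductivity scaled to one, the forward model is
$$\nabla\cdot(\sigma\nabla u)=0\ \text{ in }\Omega,\qquad \partial_\nu u=g\ \text{ on }\partial\Omega,\qquad \sigma=1+(k-1)\mathcal I^D, \tag{1}$$
where $\mathcal I^D$ is the characteristic function of $D$ and $0<k\ne1$. The Neumann-to-Dirichlet (NtD) map $\Lambda_\sigma:g\mapsto f=u|_{\partial\Omega}$ acts on the real mean-zero functions in $L^2(\partial\Omega)$. The difference
$$T_\sigma=\Lambda_1-\Lambda_\sigma$$
is compact, self-adjoint and definite. We call its eigenfunctions $g_l$ *eigencurrents*, normalize them by $\|g_l\|_{\partial\Omega}=1$, and write $\lambda_l$ for the eigenvalues.

Guo, Cao & Chen (2023) turn a measurement into a two-dimensional feature, the harmonic function $\phi_l$ with Neumann data $f_l-\Lambda_1g_l$. They justify this choice by the fact that, for eigencurrents and a unit vector $\mathbf d$,
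$$\sum_l \frac{(\mathbf d\cdot\nabla\phi_l(x))^2}{|\lambda_l|^3}<\infty\quad\Longleftrightarrow\quad x\in D. \tag{2}$$
Their attention mechanism, however, is derived from an index function that divides the feature by $\|f_l-\Lambda_1g_l\|_{\partial\Omega}$. For an eigencurrent,
$$\frac{\phi_l}{\|f_l-\Lambda_1g_l\|_{\partial\Omega}}=\mp\, u^0_l, \tag{3}$$
where $u_l^0$ is the potential that $g_l$ produces in the *empty* body. The normalization thus erases the weights that make (2) work.

Information can really be lost in this way. If $\Omega$ is a disc, every concentric inclusion has the Fourier modes as its eigencurrents. We show that in a disc this is the only loss, and that in the square used by Guo et al. there is none. Both conclusions survive if one keeps only an arbitrarily sparse infinite subfamily of the eigencurrents.

## 2 Background, related work, and contributions

**Uniqueness and direct methods.** The full NtD map determines an inclusion (Isakov, 1988), and in the plane any conductivity bounded above and below (Astala & Päivärinta, 2006). Criterion (2) is the factorization method of Brühl (2001) in the form given by Guo & Jiang (2021). The normalized index function comes from Chow, Ito & Zou (2014). The uniqueness theorems and (2) require the operator itself, and a list of its eigenfunctions leaves infinitely many eigenvalues unspecified.

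**Optimal currents.** Eigencurrents are the optimal current patterns of Isaacson (1986) and Gisser, Isaacson & Newell (1990). They are explicit for concentric discs. For off-centre discs, Garde & Knudsen (2017) give depth-dependent bounds on distinguishability.

**Inverse problems for eigenfunctions.** Abreu & Dörfler (2012) asked whether the eigenfunctions of a time-frequency localization operator determine its domain. They proved that a Hermite eigenfunction forces a simply connected domain to be a disc. Ramos (2026) constructs domains with prescribed eigenfunctions near the Gaussian. These operators depend linearly on $\mathcal I^D$, and the quoted results are anchored at the disc. Here two arbitrary inclusions are compared, and the dependence on $\mathcal I^D$ is nonlinear. Speciel (2025) classified the planar domains whose Dirichlet-to-Neumann map commutes with the boundary Laplacian. His domains reappear in Section 4.

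**Doubly orthogonal systems.** On a disc, the linearization of $T_\sigma$ is a restriction operator between spaces of analytic functions. For such operators see Fisher & Micchelli (1980), Parfenov (1981) on sharp singular value asymptotics, and Gustafsson, Putinar & Shapiro (2003). We borrow two ideas from orthogonal polynomials. Szegő (1935), following Walsh, used asymptotics to show that two curves with the same orthogonal polynomials are level curves of one potential. Widom (1969) described asymptotics on several curves by multivalued functions of single-valued modulus. We know of no earlier uniqueness theorem for EIT from eigencurrents alone.

### 2.1 Contributions

- *Strong asymptotics.* We identify the boundary value problem satisfied by limits of eigencurrents, for Lipschitz inclusions with several components and any finite contrast (Theorem 1). We solve it explicitly for a connected inclusion (Theorem 2).
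- *Uniqueness without eigenvalues.* In discs and convex polygons we classify the pairs of inclusions with infinitely many common eigencurrents (Theorem 3). In a disc we also recover the contrast (Theorem 4).

## 3 Interplay between eigencurrents and geometry

Two questions guide this section.

- **(Q1)** What does a normalized high-frequency feature look like?
- **(Q2)** Can two different inclusions produce the same normalized features?

Throughout, $\Omega$ is a bounded convex domain. An *inclusion* $D\Subset\Omega$ is a nonempty finite union of Lipschitz Jordan domains with disjoint closures. A positive function $\sigma$ with $\sigma^{\pm1}\in L^\infty(\Omega)$ is *admissible* if

- $\sigma=1$ outside $D$;
- $\sigma$ equals a constant $k\neq1$ on $D\setminus K$, for some compact $K\subset D$;
- $(k-1)(\sigma-1)\ge0$.

This class contains (1). It also contains inclusions with holes, in which case $D$ denotes the filled-in set. Put $\mu=(k-1)/(k+1)$. The eigenvalues have the sign of $\mu$.

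### 3.1 From normalized features to a boundary value problem

Let $S=\Omega\setminus\overline D$. Let $\omega$ be harmonic in $S$, equal to $0$ on $\partial\Omega$ and to $1$ on $\partial D$. Write $b=|\nabla\omega|$ for its flux density on $\partial\Omega$. Let $\Phi$ be a holomorphic function on the universal cover of $S$ with real part $\omega$. Its derivative $\Phi'$ is single-valued.

An eigencurrent determines two holomorphic functions. The first is $U_l$ on $\Omega$, with $\operatorname{Re}U_l=u_l^0$. The second is $G_l$ on $S$, with boundary values $g_l$ on $\partial\Omega$; it exists by Appendix A. Define $N_l>0$ by
$$N_le^{2N_l}|\lambda_l|=1, \tag{4}$$
and set
$$p_l=-\frac{U_l'}{2\Phi'}\,e^{N_l\Phi},\qquad q_l=G_l\,e^{-N_l\Phi}. \tag{5}$$
Continuation around a loop multiplies $p_l$ and $q_l$ by conjugate unimodular constants. Hence $|p_l|$, $|q_l|$ and $p_lq_l$ are single-valued.

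**Theorem 1 (Limit profiles).** *Let $\sigma$ be admissible and let $g_l$ be eigencurrents with $\lambda_l\to0$. Along a subsequence, $\Phi'p_l\to\Phi'p$ and $q_l\to q$ locally uniformly. The limits $\Phi'p$ and $q$ are holomorphic and not identically zero. Moreover:*

1. *$p$ and $q$ extend continuously to $\partial D$, and $q=2|\mu|\,\overline p$ there.*
2. *Near $\partial\Omega$, $q$ is bounded and $p$ is of Hardy class $\mathcal H^1$. Almost everywhere on $\partial\Omega$ one has $q=b\,\overline p$, and $\|q\|^2_{\partial\Omega}=1/2$.*
3. *With branches fixed along one turn of $\partial\Omega$, $\ \|g_l-2\operatorname{Re}(qe^{N_l\Phi})\|_{\partial\Omega}\to0$.*

The proof is in Appendix B. In particular, $\log|\nabla u_l^0|=-N_l\omega+O(1)$ away from a discrete set. On a logarithmic scale, the gradient of a high feature therefore displays the level curves of $\omega$. One of the level sets is $\partial D$, but the growth rate does not say which, since $N_l$ is unknown.

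### 3.2 From amplitude and phase to the inclusion

Suppose that $D$ is connected. Let $\zeta$ map $S$ conformally onto $\{\rho<|\zeta|<1\}$, with $\zeta=e^{i\theta}$ on $\partial\Omega$. Write $\theta'=d\theta/ds$, where $s$ is arclength, and expand $\log\theta'=\sum_j\beta_je^{ij\theta}$.

**Theorem 2 (Explicit asymptotics).** *Let $\sigma$ be admissible with $D$ connected, and let $g_l$ be eigencurrents with $\lambda_l\to0$. There are integers $m_l\to\infty$ and real constants $\varphi_l$ such that*
$$g_l=\sqrt{\theta'/\pi}\,\cos\big(m_l\theta+\chi_\rho(\theta)+\varphi_l\big)+o(1)\quad\text{in }L^2(\partial\Omega),$$
*where*
$$\chi_\rho(\theta)=\frac i2\sum_{j\ne0}\frac{1+\rho^{2j}}{1-\rho^{2j}}\,\beta_je^{ij\theta}. \tag{6}$$
*Furthermore, $\lambda_l=(1+o(1))\,2\mu e^{-\beta_0}\rho^{2m_l}/m_l$.*

The proof is in Appendix C. This answers (Q1) and shows where the inclusion is encoded. The measures $g_l^2\,ds$ tend weakly to $d\theta/2\pi$, so the amplitude gives $\theta$, and then $\zeta$ by analytic continuation. The phase (6) gives $\rho$ as soon as one $\beta_j$ with $j\ne0$ is nonzero. The contrast appears in neither.

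### 3.3 From common eigencurrents to rigidity

If $D$ has several components, $p$ may have poles at critical points of $\omega$, and the limit may depend on the subsequence. For the domains in part 3 below, a reflection argument removes the poles that matter. The next theorem is our main result.

**Theorem 3 (Eigencurrents determine the inclusion).** *Let $\sigma$ and $\tilde\sigma$ be admissible, with inclusions $D\neq\tilde D$ and any contrasts. Suppose that $T_\sigma$ and $T_{\tilde\sigma}$ have infinitely many linearly independent eigenfunctions in common. After possibly exchanging $\sigma$ and $\tilde\sigma$, the following hold.*

1. *$\overline D\subset\tilde D$, and $\partial\tilde D$ is a regular level set $\{\omega=t\}$ with $0<t<1$.*
2. *If $D$ is connected, then $b$ is constant on $\partial\Omega$.*
3. *If $\partial\Omega$ consists of finitely many segments and circular arcs, then $\Omega$, $D$ and $\tilde D$ are concentric discs.*

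The proof is in Appendix D. Part 3 answers (Q2) for discs and convex polygons. Part 1 gives uniqueness in every convex domain among inclusions whose boundary is not real-analytic.

The contrast is invisible in Theorem 2, but a complete eigenbasis still contains it.

**Theorem 4 (Eigencurrents determine the eigenvalues).** *Let $\Omega$ be the unit disc, and let $\sigma,\tilde\sigma$ be of the form (1). Then $T_\sigma$ and $T_{\tilde\sigma}$ commute if and only if $\sigma=\tilde\sigma$ or both inclusions are discs centred at $0$.*

The proof is in Appendix E.

## 4 Examples

**The benchmark.** Guo et al. take $\Omega=(-1,1)^2$ and unions of four ellipses. For ellipses in general position and compactly contained in $\Omega$, the conductivity is admissible. By Theorem 3, infinitely many of the features (3) determine the union, with any holes filled in, among all admissible competitors.

**An off-centre disc.** In the unit disc let $\zeta=(z-a)/(1-az)$ with $0<a<1$, and let $D=\{|\zeta|<\rho\}$. Then $\theta'=|1+ae^{i\theta}|^2/(1-a^2)$, and Theorem 2 gives
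$$\chi_\rho=-\arg(1+ae^{i\theta})-2\sum_{j\ge1}\arg(1+a\rho^{2j}e^{i\theta}),\qquad \lambda_l\sim2\mu(1-a^2)\frac{\rho^{2m_l}}{m_l}.$$
The dependence of the phase on $\rho$ disappears only at $a=0$.

**Non-circular exceptions.** Part 3 of Theorem 3 fails for some convex domains. Let $J(\xi)=\xi+\varepsilon/\xi$, and let $E_r$ be the interior of the ellipse $J(\{|\xi|=r\})$, for $\sqrt\varepsilon<r\le1$. Choose $\Psi$ holomorphic in $E_1$ such that $\log|\Psi'|$ is harmonic with boundary values $-\log|J'|$.

With a suitable normalization, Schauder estimates give $\Psi(J(e^{i\theta}))\to e^{i\theta}$ in $C^2$ as $\varepsilon\to0$. For small $\varepsilon>0$, the map $\Psi$ is therefore univalent and $\Omega=\Psi(E_1)$ is convex. By construction $\theta=\arg\xi$ is arclength on $\partial\Omega$.

The function $\xi^n+\varepsilon^n\xi^{-n}$ is a polynomial in $J(\xi)$. Separation of variables thus shows that $\cos n\theta$ and $\sin n\theta$ are eigencurrents of (1) for every $D=\Psi(E_r)$, $r<1$, and every $k$. The domain is not a disc, because $\Lambda_1$ has the distinct eigenvalues $(1\pm\varepsilon)/(1\mp\varepsilon)$ on $\cos\theta$ and $\sin\theta$. By Speciel (2025, Corollary 1.10), it is one of his logarithmic ovals.

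## 5 Conclusion

Normalizing the eigenfeatures removes the eigenvalues. In a convex polygon, and in a disc outside the concentric case, it removes no information about the outer shape of the inclusion.

The results have limits. They are two-dimensional, require infinitely many exact eigencurrents, and give no stability estimate. The contrast is recovered only in a disc. We have not decided whether discs and logarithmic ovals are the only convex domains that admit exceptions.

## Appendix A. Notation and background

We write $\|\cdot\|_X$ for the $L^2(X)$ norm, taken with arclength on $\partial\Omega$. Constants $C$ may depend on $\Omega$ and $\sigma$, but not on the eigencurrent. The index $l$ is often omitted.

**Complex potentials.** The monotonicity inequality (see Harrach & Ullrich, 2013, Lemma 3.1) states that
$$\int_\Omega\frac{\sigma-1}{\sigma}|\nabla u^0|^2\le\langle g,T_\sigma g\rangle\le\int_\Omega(\sigma-1)|\nabla u^0|^2 .$$
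Since $|\nabla u^0|^2$ is subharmonic, $\|\nabla u^0\|_D\le C\|\nabla u^0\|_{D\setminus K}$. Thus $T_\sigma$ is definite, and $\|\nabla u^0\|^2_D\le C|\lambda|$ for an eigencurrent.

Let $v^0$ and $v$ be the stream functions, so that $\nabla v^0=\nabla^\perp u^0$ and $\nabla v=\sigma\nabla^\perp u$, where $\nabla^\perp=(-\partial_2,\partial_1)$. Both have tangential derivative $g$ on $\partial\Omega$, so we choose them equal there. Put
$$U=u^0+iv^0,\qquad F=u+iv,\qquad W=U-F .$$
These functions lie in $H^1(\Omega)$ and are continuous in $\Omega$ by elliptic regularity. The function $W$ is holomorphic in $S$ and has trace $\lambda g$ on $\partial\Omega$. Hence $G=W/\lambda$.

The real part $w$ of $W$ satisfies $\int\sigma|\nabla w|^2=\int(\sigma-1)\nabla u^0\cdot\nabla w$. The imaginary part satisfies $|\nabla\operatorname{Im}W|=|\sigma\nabla w-(\sigma-1)\nabla u^0|$. Therefore
$$\|\nabla U\|_D+\|\nabla F\|_D+\|\nabla W\|_\Omega\le C|\lambda|^{1/2}. \tag{7}$$
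The transmission condition takes the form
$$F+\mu\overline F=(1+\mu)(u+iv/k)\quad\text{is holomorphic in }D\setminus K. \tag{8}$$

**Collars.** Let $\gamma$ be a component of $\partial S$. Let $\omega_\gamma\in\{0,1\}$ be the value of $\omega$ on $\gamma$, and let $2\pi\kappa=2\pi\kappa_\gamma>0$ be the absolute flux of $\omega$ through $\gamma$. Fix a branch of $\Phi$ near $\gamma$ and put
$$\zeta=\exp\big((\omega_\gamma-\Phi)/\kappa\big).$$
For some $R>1$, this maps a one-sided neighbourhood of $\gamma$, its *collar*, conformally onto an annulus:

- onto $\{1<|\zeta|<R\}$ if $\gamma\subset\partial D$;
- onto $\{1/R<|\zeta|<1\}$ if $\gamma=\partial\Omega$.

It extends homeomorphically to $\gamma$, where $\zeta=e^{i\theta}$ and $\theta$ increases counterclockwise. To see this, transplant by the Riemann map of the side of $\gamma$ containing $S$, reflect $\omega$ in the circle, and use Hopf's lemma.

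The same argument shows that $d\theta$ is comparable to the harmonic measure of that side. On $\partial\Omega$, the measures $d\theta$ and $ds$ are thus mutually absolutely continuous, and $b=\kappa\,d\theta/ds$. The function $b$ is bounded, because a conformal map from the disc onto a convex domain has derivative bounded away from zero. Finally, $\omega$ has finitely many critical points, and none if $D$ is connected.

**Harmonic measure and Hardy classes.** Both harmonic measures of a Lipschitz Jordan curve are $A_\infty$-equivalent to arclength (see Jerison & Kenig, 1982). Consequently each has a density in $L^{1+\epsilon}$ with respect to the other, for some $\epsilon>0$.

Hardy classes $\mathcal H^r$ near $\partial\Omega$ refer to the variable $\zeta$. We use two classical facts (Duren, 1970), which pass from discs to annuli by splitting Laurent series. A function in $\mathcal H^r$, $r>0$, with boundary values in $L^{r'}$ belongs to $\mathcal H^{r'}$, for $r<r'\le\infty$ (Smirnov's theorem). Also, Schwarz reflection across an arc is valid for functions in $\mathcal H^1$.

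## Appendix B. Proof of Theorem 1

Hats denote Fourier coefficients in $\theta$. The following lemma says that a Lipschitz interface behaves like a circle at high frequency.

**Lemma 1.** *Let $\gamma$ bound a component $D_\gamma$ of $D$, and let $h\in H^1(D_\gamma)\cap C(\overline{D_\gamma})$.*

*(a) $\sum_j|j||\hat h(j)|^2\le C\|\nabla h\|_{D_\gamma}^2$.*

*(b) If $h$ is holomorphic in $D_\gamma\setminus K$, then $|\hat h(-m)|\le\epsilon_m m^{-1/2}\|\nabla h\|_{D_\gamma}$ for $m\ge1$, where $\epsilon_m\to0$ is independent of $h$.*

*Proof.* For (a), extend $h$ across $\gamma$ by a bi-Lipschitz reflection and use the conformal invariance of the Dirichlet integral in the collar.

For (b), map $D_\gamma$ conformally onto the unit disc, with boundary angle $x$. Then $\theta=\alpha(x)$, where $\alpha$ is increasing and absolutely continuous, $\alpha'\in L^{1+\epsilon}$, and $\int\alpha'=2\pi$. Write $e^{im\alpha(x)}=\sum_jc_je^{ijx}$. The formulas for the degree and for the $H^{1/2}$ seminorm give $\sum_j j|c_j|^2=m$ and
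$$\frac1m\sum_j|j||c_j|^2=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_{-\pi m}^{\pi m}\frac{|e^{im(\alpha(x+y/m)-\alpha(x))}-1|^2}{4m^2\sin^2(y/2m)}\,dy\,dx .$$
The integrand tends almost everywhere to $|e^{iy\alpha'(x)}-1|^2/y^2$, whose integral in $y$ is $2\pi\alpha'(x)$. It is bounded by $C\min\{y^{-2},(\mathcal M\alpha'(x))^2\}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. This bound is integrable because $\mathcal M\alpha'\in L^1$. The right side therefore tends to $1$, and so $\sum_{j<0}|j||c_j|^2=o(m)$.

Let $Z_m$ be the harmonic extension of $e^{im\theta}$ to $D_\gamma$. We have just shown that $\|\bar\partial Z_m\|_{D_\gamma}=o(\sqrt m)$. Also $\|\partial Z_m\|_{K\cap D_\gamma}\le C$, since $|Z_m|\le1$. Stokes' formula, applied in the disc after approximating $h$ by smooth functions, gives
$$2\pi m|\hat h(-m)|=\Big|\int_{D_\gamma}dh\wedge dZ_m\Big|\le2\|\partial h\|_{D_\gamma}\|\bar\partial Z_m\|_{D_\gamma}+2\|\bar\partial h\|_{D_\gamma}\|\partial Z_m\|_{K\cap D_\gamma}.$$
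This proves (b). ∎

*Proof of Theorem 1.* In each collar write $N\kappa=n+\tau$, with $n$ an integer and $0\le\tau<1$. Then $n\to\infty$. Expand $U=\sum U_j\zeta^j$ and $W=\sum W_j\zeta^j$. By (5),
$$p_l=\zeta^{-\tau}\sum_jP_j\zeta^j,\qquad q_l=\zeta^{\tau}\sum_jQ_j\zeta^{-j},$$
where
$$P_j=\frac{e^{N\omega_\gamma}}{2\kappa}(n+j)U_{n+j},\qquad Q_j=\frac{e^{-N\omega_\gamma}}{\lambda}W_{-n-j}. \tag{9}$$

*Step 1: coefficient bounds.* On $\gamma\subset\partial D$, Lemma 1(a) and (7) give $|U_m|+|W_m|\le C|\lambda/m|^{1/2}$ for $m\ne0$. With (4) we obtain
$$|P_j|\le C\sqrt{|n+j|/N}\quad\text{for all }j,\qquad |Q_j|\le C\sqrt{N/(n+j)}\quad\text{for }j>-n .$$

On $\partial\Omega$ the function $W$ is real, so it reflects across $|\zeta|=1$ and $g$ is analytic in $\theta$. Also $\partial_\theta\operatorname{Im}U=\kappa g/b$. Hence
$$Q_j=\hat g(-n-j),\qquad P_j+\overline{P_{-2n-j}}=\widehat{g/b}\,(n+j). \tag{10}$$
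Both right sides are bounded, because $g$ and $g/b$ are bounded in $L^1(d\theta)$. Since $\|\nabla U\|_\Omega\le C$, Cauchy's estimate gives $|P_{-2n-j}|\le Cr^{n+j}$ for $j>-n$, with a fixed $r<1$. So on $\partial\Omega$ the $Q_j$ are bounded for all $j$, and the $P_j$ are bounded for $j>-n$.

*Step 2: compactness.* Let $X$ be either $|\Phi'p_l|$ or $|q_l|$. It is subharmonic in $S$. In each collar put $\xi=\zeta^{\pm1}$, with the sign chosen so that $1/R<|\xi|<1$. Fix $1/R<r_1<r_2<1$.

On the circles $|\xi|=r_1$ and $|\xi|=r_2$, the function $X$ is comparable to $|\sum_jc_j\xi^j|$, where $c_j$ is $P_{\pm j}$ or $Q_{\mp j}$. In all cases Step 1 gives
$$|c_j|\le C(1+|j|)\qquad\text{for }j\ge-n/2 .$$
Let $M$ be the maximum of $X$ on the compact part of $S$ bounded by the curves $|\xi|=r_2$. This set contains the curves $|\xi|=r_1$, so $|c_j|\le CMr_1^{-j}$ for all $j$.

Fix an integer $J_0>0$. Use the first bound for $j\ge-J_0$ and the second for $j<-J_0$. For large $l$, the maximum principle yields
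$$M\le C(J_0)+CM\sum_{j>J_0}(r_1/r_2)^j .$$
Choose $J_0$ so that the last term is at most $M/2$. Then $M$ is bounded independently of $l$.

Since $r_2$ may be arbitrarily close to $1$, Montel's theorem applies. We pass to a subsequence along which $\Phi'p_l$, $q_l$ and all the numbers $\tau$ converge. Denote the limits of $P_j,Q_j,\tau$ by $P_j^\infty,Q_j^\infty,\tau_\infty$.

*Step 3: the interface.* Let $\gamma\subset\partial D$, and let $m=n+j$ with $j$ fixed. The coefficient of index $-m$ of $F+\mu\overline F$ is
$$U_{-m}-W_{-m}+\mu\overline{U_m}-\mu\overline{W_m}.$$
By (7), (8) and Lemma 1(b), both this coefficient and $U_{-m}$ are $o(|\lambda/m|^{1/2})$. So is $W_m$, since (7) gives $m(R^{2m}-1)|W_m|^2\le C|\lambda|$. Therefore
$$W_{-m}=\mu\overline{U_m}+o(|\lambda/m|^{1/2}).$$
By (4) and (9), and because $\mu/\lambda>0$, this reads
$$Q_j=2|\mu|\frac{N\kappa}{n+j}\overline{P_j}+o(1).$$
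Thus $Q_j^\infty=2|\mu|\overline{P_j^\infty}$ for every $j$.

Both $\sum P_j^\infty\zeta^j$ and $\sum Q_j^\infty\zeta^{-j}$ converge for $1<|\zeta|<R$. By this relation they converge for $1/R<|\zeta|<R$. Evaluating on $|\zeta|=1$ proves part 1.

*Step 4: the outer boundary.* Pass to a further subsequence along which $ge^{in\theta}\rightharpoonup A$ weakly in $L^2(ds)$. The functions $e^{ij\theta}$ and $be^{ij\theta}$ are valid test functions. By (10),
$$Q_j^\infty=\hat A(-j),\qquad P^\infty_j=\widehat{\overline A/b}\,(j).$$
Here $A\in L^2(d\theta)$ and $\overline A/b\in L^1(d\theta)$. So $\zeta^{-\tau_\infty}q\in\mathcal H^2$ has boundary values $A$, and $\zeta^{\tau_\infty}p\in\mathcal H^1$ has boundary values $\overline A/b$. This gives $q=b\overline p$.

The product $pq$ lies in $\mathcal H^{2/3}$, and its boundary values $|A|^2/b$ are real and in $L^1(d\theta)$. By Smirnov's theorem it lies in $\mathcal H^1$, so it reflects across $|\zeta|=1$. Thus $|q|^2=b\,pq$ is bounded on $\partial\Omega$, and $q$ is bounded near $\partial\Omega$.

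*Step 5: no mass is lost.* Since $g$ has mean zero, $\widehat{g/b}(0)=0$. Parseval's identity and (10) give
$$1=\kappa\int_0^{2\pi} g\cdot\frac gb\,d\theta=4\pi\kappa\operatorname{Re}\sum_{j>-n}Q_j\big(P_j+\overline{P_{-2n-j}}\big).$$
Step 2 and Cauchy's estimate on a circle $|\zeta|=r<1$ give $|Q_j|\le Cr^j$ for $j\ge0$ and $|P_j|\le Cr^{|j|}$ for $j\le0$. Together with Step 1, this bounds the $j$th term by $Cr^{|j|}$. By dominated convergence,
$$1=4\pi\kappa\operatorname{Re}\sum_jP_j^\infty Q_j^\infty=2\kappa\int_0^{2\pi}pq\,d\theta=2\|A\|^2_{\partial\Omega}.$$
This completes part 2 and shows that $p,q\not\equiv0$.

Finally, weak convergence and the Riemann–Lebesgue lemma give
$$\|g-2\operatorname{Re}(Ae^{-in\theta})\|_{\partial\Omega}^2\to1-4\|A\|_{\partial\Omega}^2+2\|A\|_{\partial\Omega}^2=0.$$
Since $qe^{N\Phi}=Ae^{-in\theta}e^{i(\tau_\infty-\tau)\theta}$, part 3 follows. ∎

## Appendix C. Proof of Theorem 2

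Here $\kappa=1/\log(1/\rho)$ and $b=\kappa\theta'$. Define $\eta\in\mathbb R$ by $\rho^{2\eta}=2|\mu|e^{-\beta_0}/\kappa$. Let $m_l$ be an integer nearest to $\kappa N_l-\eta$, and let $\varphi_l$ minimize the error in the asserted formula. It suffices to prove the assertions along any subsequence provided by Theorem 1.

As $\omega$ has no critical points, $pq$ is holomorphic in the annulus. By Steps 3 and 4 it extends across both circles and is real on them. Hence $pq$ is a constant $h_0$, and Step 5 gives $h_0=1/(4\pi\kappa)$. The two boundary conditions become
$$|q|^2=\frac{\theta'}{4\pi}\ \text{ on }|\zeta|=1,\qquad |q|^2=2|\mu|h_0\ \text{ on }|\zeta|=\rho .$$

Near the unit circle $q$ is bounded and $1/q=p/h_0\in\mathcal H^1$. The harmonic function $\log|q|$ therefore takes its boundary values in $L^1$ and is determined by them. Comparing Fourier coefficients on the two circles gives
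$$q=\text{const}\cdot\zeta^\eta\exp\sum_{j\ne0}\frac{\beta_j\zeta^j}{1-\rho^{2j}} .$$
Indeed, the real part of the sum equals $\frac12(\log\theta'-\beta_0)$ on $|\zeta|=1$ and vanishes on $|\zeta|=\rho$. Its imaginary part on $|\zeta|=1$ is $-\chi_\rho$.

Since $\zeta^{-\tau_\infty}q$ is single-valued, $\eta-\tau_\infty$ is an integer. Hence $\kappa N_l-\eta-m_l\to0$. Part 3 of Theorem 1, with $e^{N_l\Phi}=\zeta^{-\kappa N_l}$, now gives the formula for $g_l$. By (4),
$$|\lambda_l|=\frac{\rho^{2\kappa N_l}}{N_l}\sim\frac{\kappa\rho^{2\eta}\rho^{2m_l}}{m_l},$$
which is the formula for $\lambda_l$. ∎

## Appendix D. Proof of Theorem 3

Take a linearly independent sequence of common eigencurrents. Both operators are compact, so both eigenvalue sequences tend to zero. Pass to a subsequence along which Theorem 1 holds for both conductivities. Tildes mark the objects belonging to $\tilde\sigma$. Note that $U_l'$ is the same for both.

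*Step 1: the inclusions are nested.* In $S\cap\tilde S$ we have
$$|U_l'|e^{N_l\omega}\to2|\Phi'p|,\qquad |U_l'|e^{\tilde N_l\tilde\omega}\to2|\tilde\Phi'\tilde p| .$$
Both limits are nonzero outside a countable set, so $N_l\omega-\tilde N_l\tilde\omega$ converges there. It follows that $\tilde N_l/N_l$ tends to some $t\in(0,\infty)$, that $\omega=t\tilde\omega$ on $S\cap\tilde S$, and that $\tilde N_l/t-N_l$ tends to some $\delta\in\mathbb R$. Exchanging roles if necessary, assume $t\le1$.

At a point of $\tilde S\cap\partial D$ we would have $1=t\tilde\omega<1$. So the connected set $\tilde S$ misses $\partial D$, and $\tilde S\subset S$. If $t=1$, symmetry gives $D=\tilde D$, which is excluded.

Thus $t<1$ and $\omega=t$ on $\partial\tilde D$, so $\overline D\subset\tilde D$. By the maximum principle,
$$Y:=\tilde D\setminus\overline D=\{t<\omega<1\},\qquad\partial\tilde D=\{\omega=t\}.$$
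This level set is a disjoint union of Jordan curves, so it contains no critical point. This proves part 1.

*Step 2: a third boundary condition.* The functions $G_l$ and $\tilde G_l$ have the same values on $\partial\Omega$, so they agree in $\tilde S$. Since $\tilde\Phi'=\Phi'/t$, formula (5) gives in $\tilde S$
$$|\tilde p|=te^{\delta\omega}|p|,\qquad|\tilde q|=e^{-\delta\omega}|q|,\qquad\tilde p\tilde q=t\,pq .$$
The condition $\tilde q=2|\tilde\mu|\overline{\tilde p}$ on $\partial\tilde D$ is equivalent to $|\tilde q|=2|\tilde\mu||\tilde p|$ together with $\tilde p\tilde q\ge0$. Therefore
$$q=c\,\overline p\quad\text{on }\{\omega=t\},\qquad c=2|\tilde\mu|te^{2\delta t}>0. \tag{11}$$

*Step 3: if $p$ has no pole in $Y$, then $b$ is constant.* In this case $pq$ is holomorphic in $Y$ and continuous on $\overline Y$. It is real on $\partial Y$, by Theorem 1 and (11). So it is locally constant in $Y$. Being meromorphic in the connected set $S$, it is a nonzero constant there.

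Consequently $q$ has no zeros in $\overline Y$. Also $|q|^2$ equals the constant $2|\mu|pq$ on $\partial D$ and the constant $c\,pq$ on $\partial\tilde D$. By the maximum principle, $\log|q|$ is an affine function of $\omega$ in $Y$. Since $|q|^2$ is real-analytic, the same holds in $S$. Thus $|q|$ is constant on $\partial\Omega$, and so is $b=|q|^2/(pq)$.

Poles of $p$ can occur only at critical points of $\omega$. There are none if $D$ is connected. This proves part 2.

*Step 4: two reflections remove the poles.* Now let $\partial\Omega$ consist of finitely many segments and circular arcs. Call $x\in Y$ *good* if the line of steepest descent of $\omega$ from $x$ meets no critical point and lands at an interior point of a side of $\partial\Omega$. In the outer collar these lines are radii. Hence all points of $Y$ outside finitely many curves are good.

Fix a good point $x$. Parametrize its line by $y=\omega\in[0,\omega(x)]$, and write $p(y)$ and $q(y)$ for the values along it, on a fixed branch. Near the line $\Phi$ is a local coordinate, and on the line $\operatorname{Im}\Phi$ is constant. By (11) and the identity theorem,
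$$q(2t-y)=c\,\overline{p(y)} \tag{12}$$
for $y$ near $t$.

On the side where the line lands, the outer unit normal, viewed as a complex number, is the restriction of an affine function $\nu(z)$. This function is a constant for a segment, and $(z-z_0)/R_0$ for an arc with centre $z_0$ and radius $R_0$. The function $\Phi$ extends analytically across the open side, and $b=-\nu\Phi'$ on it. Put
$$q^*=-\nu\,\Phi'p .$$
This function is holomorphic on the whole cover of $S$, *including the critical points of $\omega$*. On the side, $q^*=bp=\overline q$.

Apply Schwarz reflection in $\mathcal H^1$ to $q+q^*$ and $i(q-q^*)$. It shows that the formula $q(-y)=\overline{q^*(y)}$ continues $q(y)$ real-analytically to $[-\omega(x),\omega(x)]$. Hence (12) holds for all $t\le y\le\omega(x)$. Taking $y=\omega(x)$, we get
$$c\,|p(x)|=\begin{cases}|q(2t-\omega(x))|,&\omega(x)<2t,\\[2pt] |q^*(\omega(x)-2t)|,&\omega(x)>2t.\end{cases}$$

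Let $x_0\in Y$ be a critical point. Since $\omega$ is an open map, there are good points $x\to x_0$ with $\omega(x)<\omega(x_0)$. There are two cases.

- If $\omega(x_0)\le2t$, the first line applies. By Theorem 1, $|q|$ is bounded on $\{0<\omega\le t\}$.
- If $\omega(x_0)>2t$, the second line eventually applies. The points at level $\omega(x)-2t$ stay in a compact subset of $S$, where $|q^*|\le C|\Phi'p|$ is bounded.

In both cases $|p(x)|$ stays bounded, so $x_0$ is not a pole.

*Step 5: conclusion.* By Steps 3 and 4, $b$ equals a constant $b_0>0$. Then $\nu\Phi'=-b_0$ on a side, and hence throughout $S$.

If this side were a segment, $\omega$ would be a nonconstant affine function vanishing on $\partial\Omega$, which is impossible. So it is an arc, and
$$\omega=b_0R_0\log\frac{R_0}{|z-z_0|}.$$
The level sets $\partial\Omega$, $\partial\tilde D$ and $\partial D$ are therefore circles centred at $z_0$. ∎

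## Appendix E. Proof of Theorem 4

For centred discs both operators are diagonal in the Fourier basis, so they commute. Conversely, suppose that they commute. Then they have a common orthonormal eigenbasis. By Theorem 3 we may assume $D=\tilde D$ and $\mu\ne\tilde\mu$. We must show that $D$ is a centred disc.

*Step 1: an exact relation on the interface.* Let $g$ belong to the common basis. The functions $U$ and $G$ are the same for both conductivities. Write $\equiv$ for equality on $\partial D$ modulo functions holomorphic in $D$ and continuous on $\overline D$. Since $F=U-\lambda G$ on $\partial D$, condition (8) with $K=\emptyset$ gives
$$\overline U/\lambda\equiv G/\mu+\overline G,\qquad \overline U/\tilde\lambda\equiv G/\tilde\mu+\overline G .$$
Hence $G\equiv c\,\overline U$ and $\overline G\equiv c'\,\overline U$ for some real $c,c'$. Thus both $G-c\overline U-c'U$ and its conjugate are $\equiv0$, and so
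$$G-c\,\overline U-c'U\quad\text{is locally constant on }\partial D. \tag{13}$$
Here $c\ne0$. Otherwise $G=c'U+\text{const}$ in $S$, and this nonconstant function would be holomorphic in $\Omega$ and real on $\partial\Omega$.

*Step 2: the eigencurrents come in pairs.* Taking real parts in (13) shows that $\nabla u$ is a constant multiple of $\nabla u^0$ in $D$. Define the linearized operator $B$ by
$$\langle Bg,g'\rangle=\int_D\nabla u^0_g\cdot\nabla u^0_{g'} .$$
Since $\langle T_\sigma g,g'\rangle=(k-1)\int_D\nabla u_g\cdot\nabla u^0_{g'}$ and $\lambda\ne0$, every member of the common basis is an eigenfunction of $B$.

On the unit circle $g=\operatorname{Re}(zU')$. So $g\mapsto U'$ is, up to a constant factor, a real isometry onto the Hardy space $\mathcal H^2$ of the disc. It turns $B$ into the positive complex-linear operator with quadratic form $\int_D|U'|^2$.

The eigenvalues $\vartheta_1\ge\vartheta_2\ge\cdots>0$ of this operator are simple over $\mathbb C$. This is a known property of Hardy space restriction operators, and the proof is short. If $D\subset\{|z|\le r\}$ with $r<1$, then multiplication by $z$ is an isometry with range of codimension one, and it reduces the form by at least the factor $r^2$. The min-max principle gives $\vartheta_{j+1}\le r^2\vartheta_j$.

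Each real eigenspace of $B$ therefore contains exactly two members of the common basis. They correspond to $U'$ and $\pm iU'$.

*Step 3: the eigenfunctions are monomials.* Let $G_*,c_*,c_*'$ be the objects in (13) for $iU$. Eliminating $\overline U$ between the two relations shows that
$$c_*G-icG_*-c''U,\qquad c''=c_*c'+cc_*',$$
is locally constant on $\partial D$. It is holomorphic in $S$, so it is constant. On the unit circle $G=\operatorname{Re}(zU')$ and $G_*=-\operatorname{Im}(zU')$. Therefore
$$\tfrac12(c_*+c)\,zU'+\tfrac12(c_*-c)\,\overline{zU'}=c''U+\text{const}.$$
The negative Fourier coefficients force $c_*=c$. Then $czU'=c''U+\text{const}$ with $c\neq0$, so $U'$ is a monomial.

By completeness, every monomial is an eigenfunction of $B$. Hence $\int_Dz^j\bar z^m=0$ whenever $j\ne m$. So $\mathcal I^D$ has the same moments as each of its rotations, and $D$ is rotation invariant. Being a union of Jordan domains with disjoint closures, it is a disc centred at $0$. ∎
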